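\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\begin{document}

\title{A Short Convergence Proof for Mobility-Aware Asynchronous Federated Learning with Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In asynchronous federated learning (AFL) over a mobile network, devices train on stale models and upload sparsified updates whenever they meet the server. The main theorem of Yan \emph{et al.} bounds the expected squared gradient norm of this process for an arbitrary contact pattern. Their proof rests on a round-by-round lemma that is false. We give a short, self-contained proof that replaces the lemma by a count over rounds and then completes one square. The sparsifier enters only through the fact that an upload does not increase the norm of the unsent update. We obtain the theorem with three slips corrected: the noise term contains the variance, staleness at a contact is measured before the download, and a factor of four lost in the original calculation is restored to the two lower-order terms. The first two corrections are necessary. The version without the factor of four follows whenever the leading terms dominate, and we leave it undecided otherwise. Both leading terms have smaller constants than in the original.
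\end{abstract}

\section{Introduction}
Federated learning lets edge devices train a common model while their data stay local. When the devices and the mobile edge server (MES) move, they meet at irregular times and only briefly. A device then keeps training on an old model between contacts, and sends only the largest entries of its update during a contact.

Yan \emph{et al.} \cite{yan} quantify the joint cost of this \emph{staleness} and \emph{sparsification}. Their main result \cite[Theorem~1]{yan} underlies both their mobility analysis and their sparsification control algorithm. It assumes no upper bound on the gaps between contacts and no lower bound on the number of entries sent.

This generality is the source of the difficulty. A device misses everything that the other devices had not yet sent at the time of its last download. The others may later upload that material and meet the MES many more times, so their current state says nothing about what the first device is missing. The round-by-round estimate in \cite[Lemma~1]{yan} fails for this reason.

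Our observation is that a discrepancy of size about $t$ needs either a staleness of size about $t$ now, or a large update at the first contact after a point about $t$ rounds ago. For fixed $t$, looking back is a shift in time, and a shift does not change a count of rounds. The contributions are as follows.

\begin{itemize}
\item We prove the convergence bound with one counting inequality and one completed square. The four-term decomposition of \cite{yan} and the contraction lemma for top-$k$ sparsification are not needed, nor is a recursion for the error memory. Appendices~\ref{app:lemma} and~\ref{app:theorem} contain the entire proof.

\item We identify the statement that the calculation in \cite{yan} leads to, and our bound implies it term by term. Its two lower-order terms are four times those printed in \cite{yan}. We recover the printed constants when the leading terms dominate, but not for all parameter values.

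\item We show by examples that the other corrections are unavoidable. We also deduce a bound for random contact patterns, which replaces the false \cite[Theorem~2]{yan}.
\end{itemize}

Section~II discusses earlier work, and Section~III sets up the model. Section~IV states the results, Section~V gives the counterexamples, and Section~VI concludes.

\section{Related Work}
\subsection{Virtual Models and Error Feedback}
Comparing an algorithm with an ideal sequence that applies every gradient at once is the perturbed iterate method of Mania \emph{et al.} \cite{mania}. Ref.~\cite{memsgd} applies it to sparsified stochastic gradient descent (SGD) with memory, and Ref.~\cite{ef} extends it to a common treatment of delay, compression and local steps. Our virtual model and the use of smoothness along it come from this line of work, as they do in \cite{yan}.

\subsection{Asynchronous FL}
The closest predecessor of \cite{yan} is the asynchronous Qsparse-local-SGD of Basu \emph{et al.} \cite{basu}. Its analysis assumes a uniform bound on the gaps and a positive compression coefficient, and it passes through separate lemmas for the memory and for the model deviations. Refs.~\cite{avd,bian} analyze asynchronous local SGD under a uniform gap bound, with \cite{bian} adding mobile relays. Unrolling a local model back to its last download, as we do in (\ref{split}), is standard in such analyses. Refs.~\cite{kol,mish} remove the dependence on the maximum delay for asynchronous SGD, in which a device returns a single uncompressed gradient. These results do not cover the setting of \cite[Theorem~1]{yan}, and we know of no other proof of that theorem.

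\subsection{Age of Information}
An update reaches another device in two hops through the MES. The corresponding composition of ages is familiar in caching networks \cite{kaswan}, where it is studied for random update processes. We handle it for a fixed contact pattern by the classical device of integrating over level sets \cite{lieb}.

\section{System Model}
\subsection{System Overview}
We use the model of \cite{yan}. Each of $N$ devices has a loss $F_n:\mathbb{R}^s\to\mathbb{R}$. The global loss $F=\frac1N\sum_nF_n$ has a minimizer $\bs w^*$, and we write $\Delta=F(\bs w^{(0)})-F(\bs w^*)$. Sums over $n$ or $m$ run over the devices, and sums over $r$ run over the rounds $0,\dots,R-1$.

\subsection{Mobility Model}
Set $\zeta_n^{(r)}=1$ if round $r$ is a contact of device $n$ with the MES, and $\zeta_n^{(r)}=0$ otherwise. Round $0$ counts as a contact of every device. The pattern is arbitrary but fixed, and expectations refer to SGD unless stated otherwise.

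Let $\kappa_n^{(r)}$ be the last contact of device $n$ in $[0,r]$. Its \emph{staleness} is
\begin{equation}
\theta_n^{(0)}=0,\qquad \theta_n^{(r)}=r-\kappa_n^{(r-1)}\quad(r\ge1).\label{theta}
\end{equation}
Between contacts this equals $r-\kappa_n^{(r)}$. At a contact it is the length of the gap just ended, which is how \cite{yan} uses it in its Section~V and Appendix~D. In particular, $r-\kappa_n^{(r)}\le\theta_n^{(r)}$ always holds.

\subsection{The AFL Training Process}
Let $\bs w^{(r)}$ be the global model, $\bs w_n^{(r)}$ the local model, $\bs h_n^{(r)}$ the stochastic gradient of $F_n$ at $\bs w_n^{(r)}$, and $\eta>0$ the learning rate. We merge the memory and the cumulative gradient of \cite{yan} into the \emph{backlog} $\bs b_n^{(r)}=\bs e_n^{(r)}+\bs g_n^{(r)}$. Initially $\bs w_n^{(0)}=\bs w^{(0)}$ and $\bs x_n^{(0)}=\bs b_n^{(0)}=\bs 0$. Round $r\ge1$ performs
\begin{align*}
\bs x_n^{(r)}&=\bs b_n^{(r-1)}+\eta\bs h_n^{(r-1)},\\
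\bs b_n^{(r)}&=\bs x_n^{(r)}-\zeta_n^{(r)}S_n^{(r)}(\bs x_n^{(r)}),\\
\bs w^{(r)}&=\bs w^{(r-1)}-\frac1N\sum_n\zeta_n^{(r)}S_n^{(r)}(\bs x_n^{(r)}),\\
\bs w_n^{(r)}&=\begin{cases}\bs w^{(r)},&\zeta_n^{(r)}=1,\\
\bs w_n^{(r-1)}-\eta\bs h_n^{(r-1)},&\zeta_n^{(r)}=0.\end{cases}
\end{align*}

\subsection{Sparsification Model}
The operator $S_n^{(r)}$ keeps the $k_n^{(r)}$ entries of largest magnitude. The degree $k_n^{(r)}\in\{0,\dots,s\}$ may depend on the training history. The main proof uses only
\begin{equation}
\|\bs b_n^{(r)}\|\le\|\bs x_n^{(r)}\|.\label{shrink}
\end{equation}

\section{Convergence Analysis}
We state the assumptions of \cite{yan} in the form in which its proof uses them.

\noindent\emph{Assumption 1:} Every $F_n$ is $L$-smooth, meaning that $\nabla F_n$ is $L$-Lipschitz. The learning rate satisfies $\eta\le1/(2L)$.

\noindent\emph{Assumption 2:} Given the past, the stochastic gradients of a round are independent and unbiased. For constants $G>0$ and $\sigma\ge0$,
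\[
\E\|\bs h_n^{(r)}\|^2\le G^2,\qquad
\E\|\bs h_n^{(r)}-\nabla F_n(\bs w_n^{(r)})\|^2\le\sigma^2.
\]

The \emph{virtual model} is what the global model would be if every backlog were delivered:
\begin{equation}
\bs v^{(r)}=\bs w^{(r)}-\frac1N\sum_m\bs b_m^{(r)}.\label{virtual}
\end{equation}
Uploads cancel in this difference, so $\bs v^{(0)}=\bs w^{(0)}$ and
\begin{equation}
\bs v^{(r+1)}=\bs v^{(r)}-\frac\eta N\sum_m\bs h_m^{(r)}.\label{step}
\end{equation}
We measure the divergence of the local models, the staleness and the size of the updates by
\begin{align*}
D^{(r)}&=\frac1N\sum_n\E\|\bs w_n^{(r)}-\bs v^{(r)}\|^2,\\
\mathcal T&=\frac{\eta^2G^2}{NR}\sum_{r,n}\bigl(\theta_n^{(r)}\bigr)^2,\\
\mathcal X&=\frac1{NR}\sum_{r,n}\zeta_n^{(r)}\theta_n^{(r)}\,\E\|\bs x_n^{(r)}\|^2.
\end{align*}
The first step controls the divergence on average over the rounds.

\noindent\textbf{Lemma 1.} \emph{For every contact pattern,}
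\begin{equation}
\frac3R\sum_rD^{(r)}\le32(\mathcal X+\mathcal T).\label{lemma}
\end{equation}

\noindent\emph{Proof:} Given in Appendix~\ref{app:lemma}.\hfill$\square$

Descent along the virtual model turns this into the convergence bound.

\noindent\textbf{Theorem 1.} \emph{Let $\bs z^{(R)}$ be drawn uniformly from the $NR$ local models $\bs w_n^{(r)}$, $0\le r<R$. Under Assumptions 1 and 2, for every contact pattern and all sparsification degrees,}
\begin{equation}
\E\|\nabla F(\bs z^{(R)})\|^2\le\frac{3\Delta}{\eta R}+\frac{3\eta L\sigma^2}{2N}+32L^2(\mathcal X+\mathcal T).\label{main}
\end{equation}

\noindent\emph{Proof:} Given in Appendix~\ref{app:theorem}.\hfill$\square$

\noindent\textbf{Remark 1.} With the convention (\ref{theta}), and with $\sigma^2$ in place of $\sigma$, the bound printed in \cite[Theorem~1]{yan} is $M_1+M_2$, where
\begin{align*}
M_1&=\frac{4\Delta}{\eta R}+\frac{4\eta L\sigma^2}{N},\\
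M_2&=\frac{4L^2}{NR}\sum_{r,n}\zeta_n^{(r)}\theta_n^{(r)}\,
\E\Bigl[\Bigl(5-\frac{3k_n^{(r)}}s\Bigr)\|\bs x_n^{(r)}\|^2\Bigr]\\
&\quad+8L^2\mathcal T.
\end{align*}
The first display in \cite[Appendix~A]{yan} has four terms, each with coefficient $4$, and this coefficient is lost when their bounds are added. The calculation there therefore leads to $M_1+4M_2$. Since $5-3k_n^{(r)}/s\ge2$, inequality (\ref{main}) gives the stronger bound
\[
\E\|\nabla F(\bs z^{(R)})\|^2\le\tfrac34M_1+4M_2.
\]

\noindent\textbf{Remark 2.} The bound $M_1+M_2$ itself follows whenever $M_2\le M_1/12$. For the learning rate $\eta=1/(2L\sqrt R)$ of \cite{yan}, this holds for all large $R$ if $\Delta+\sigma>0$ and $\mathcal X+\mathcal T=O(\eta^2)$. We neither prove nor refute $M_1+M_2$ in the remaining range. The sparsification term, which the control algorithm of \cite{yan} minimizes, can always be kept as printed: other numbers in the same proof replace $32(\mathcal X+\mathcal T)$ by $8\mathcal X+153\mathcal T$ (see the end of Appendix~\ref{app:lemma}).

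To bring in mobility, we average over the contact pattern.

\noindent\textbf{Corollary 1.} \emph{Let the pattern be random, with $\E(\theta_n^{(r)})^2\le\Theta_n$. Suppose that, conditionally on the pattern, Assumptions 1 and 2 hold and $\E\|\bs b_n^{(r)}\|^2\le(1-\gamma_n)\E\|\bs x_n^{(r)}\|^2$ at every contact, for constants $\gamma_n\in(0,1]$. Then $\eta=1/(2L\sqrt R)$ gives}
\begin{equation}
\begin{aligned}
\E\|\nabla F(\bs z^{(R)})\|^2&\le\frac{6L\Delta}{\sqrt R}+\frac{3\sigma^2}{4N\sqrt R}\\
&\quad+\frac{8G^2}{NR}\sum_n\Bigl(1+\frac{12}{\gamma_n^2}\Bigr)\Theta_n,
\end{aligned}
\end{equation}
\emph{where the expectation now includes the pattern.}

\noindent\emph{Proof:} Given in Appendix~\ref{app:cor}.\hfill$\square$

\noindent\textbf{Remark 3.} The $s-k$ smallest entries of a vector carry at most a fraction $1-k/s$ of its squared norm. The compression hypothesis thus holds if, given the pattern, the degree at each contact is independent of $\bs x_n^{(r)}$ and has mean at least $\gamma_ns$. In \cite[Theorem~2]{yan}, $\gamma_n$ is instead the probability that at least one entry is sent. Example~4 shows that this choice is not valid.

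\section{Counterexamples}
The following examples explain our departures from \cite{yan}. The proofs do not depend on them.

\subsection{The Statement of the Main Theorem}
\noindent\textbf{Example 1.} If staleness were $r-\kappa_n^{(r)}$ also at contacts, as in the literal definition in \cite{yan}, then $\zeta_n^{(r)}\theta_n^{(r)}$ would always vanish. Take a contact in every round, $k_n^{(r)}=0$ and $\sigma=0$. No model ever moves, yet the bound would assert $\|\nabla F(\bs w^{(0)})\|^2\le4\Delta/(\eta R)$ for every $R$.

\noindent\textbf{Example 2.} The printed noise term is $4\eta L\sigma/N$. Take $N=s=1$, $F(w)=w^2/2$, $w^{(0)}=0$, a full upload in every round, and independent gradient noise $\pm\sigma$. Then $\E(w^{(r)})^2$ increases to $\eta\sigma^2/(2-\eta)$, and $G^2=2\sigma^2$ is admissible. The printed bound is at most $32\eta^2\sigma^2+4\eta\sigma$. It fails for $\eta=1/128$, $\sigma=20$ and large $R$.

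\subsection{The Round-by-Round Lemma}
\noindent\textbf{Example 3.} Lemma~1 of \cite{yan} bounds $D^{(r)}$ by a constant times
\[
\frac1N\sum_n\Bigl(\eta^2G^2\bigl(\theta_n^{(r)}\bigr)^2+\bigl\|\bs x_n^{(\kappa_n^{(r)})}\bigr\|^2\Bigr).
\]
No constant suffices. Take $N=2$, $s=1$, exact gradients and full uploads. Let $F_1=0$, and let $F_2$ have slope $G$ on the region visited. Device~1 has its only contact after round $0$ in round $T-1$, and device~2 has contacts in rounds $T$ and $T+1$. At $r=T+1$ the displayed expression is at most $3\eta^2G^2$. However, $|w_1^{(r)}-v^{(r)}|=(T+1)\eta G/2$, and $T$ is arbitrary.

\subsection{The Bound for Random Contacts}
\noindent\textbf{Example 4.} Take $N=1$, exact gradients, $\bs w^{(0)}=\bs0$ and
\[
F(\bs w)=\sqrt{1+\|\bs w-\bs w^*\|^2},\qquad\bs w^*=s^{-1/2}(1,\dots,1),
\]
so that $L=G=1$ and $\eta=1/(2\sqrt R)$. Fix the exponential contact model of \cite{yan}, and scale the bit rate with $s$ so that the number of entries sent per second stays fixed. The bound in \cite[Theorem~2]{yan} is then $O(R^{-1/2})$ uniformly in $s$.

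For fixed $R$, the total number of uploaded entries stays bounded in probability as $s\to\infty$. With probability tending to one, all global models therefore remain at distance at least $3/4$ from $\bs w^*$. The local model lies within $\eta\theta_1^{(r)}$ of one of them. The mean staleness is bounded, so $\Pr(\eta\theta_1^{(r)}>1/4)=O(R^{-1/2})$. Since $\|\nabla F\|^2\ge1/5$ at distance at least $1/2$ from $\bs w^*$,
\[
\liminf_{s\to\infty}\E\|\nabla F(\bs z^{(R)})\|^2\ge\tfrac15-O(R^{-1/2}).
\]
This contradicts that theorem for large $R$.

\section{Conclusions}
We have proved the corrected convergence theorem of \cite{yan} for arbitrary contact patterns and adaptive sparsification degrees. The divergence of the local models cannot be bounded by the current state of the devices, but its time average can be bounded by counting rounds. Whether the factor of four in the lower-order terms can be removed for all parameters is not settled here.

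\appendices
\section{Proof of Lemma 1}\label{app:lemma}
Write $\rms{\bs y}=(\E\|\bs y\|^2)^{1/2}$ and $\kappa=\kappa_n^{(r)}$. Device $n$ has taken only local steps since it received $\bs w^{(\kappa)}$. Hence (\ref{virtual}) and (\ref{step}) give
\begin{equation}
\bs w_n^{(r)}-\bs v^{(r)}=\frac1N\sum_m\bs y_{nm}^{(r)}-\eta\sum_{j=\kappa}^{r-1}\bs h_n^{(j)},\label{split}
\end{equation}
where $\bs y_{nm}^{(r)}=\bs b_m^{(\kappa)}+\eta\sum_{j=\kappa}^{r-1}\bs h_m^{(j)}$ is the work of device $m$ that is missing from that download.

Fix $n$ and $m$, and put $Y(r)=\rms{\bs y_{nm}^{(r)}}/(\eta G)$. For real $\tau$, put $X(\tau)=\rms{\bs x_m^{(c)}}/(\eta G)$, where $c$ is the first contact of $m$ in $[\tau,R-1]$, and put $X(\tau)=0$ if there is none. Then $X(\tau)=X(\lceil\tau\rceil)$. A contact $c\ge1$ is selected by exactly $\theta_m^{(c)}$ integers, and $\bs x_m^{(0)}=\bs0$, so
\begin{equation}
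\eta^2G^2\sum_{j\in\mathbb Z}X(j)^2=\sum_r\zeta_m^{(r)}\theta_m^{(r)}\,\E\|\bs x_m^{(r)}\|^2.\label{weights}
\end{equation}

\emph{Looking back.} We claim that
\begin{equation}
Y(r)\le X(r-t)+t\quad\text{if }t\ge\max\{\theta_n^{(r)},\theta_m^{(r)}\}.\label{back}
\end{equation}
The interval $[r-t,r]$ contains both $\kappa$ and a contact of $m$. Let $c$ be the first such contact. If $c>\kappa$, then $m$ has no contact in $[\kappa,c)$, and so $\bs y_{nm}^{(r)}=\bs x_m^{(c)}+\eta\sum_{j=c}^{r-1}\bs h_m^{(j)}$. If $c\le\kappa$, then $\bs y_{nm}^{(r)}$ arises from $\bs x_m^{(c)}$ by adding the same gradients, interleaved with the uploads of rounds $c,\dots,\kappa$. These uploads do not increase the norm, by (\ref{shrink}). In both cases
\[
\|\bs y_{nm}^{(r)}\|\le\|\bs x_m^{(c)}\|+\eta\sum_{j=c}^{r-1}\|\bs h_m^{(j)}\|.
\]
Minkowski's inequality and $r-c\le t$ prove (\ref{back}).

\emph{Counting rounds.} For any $t>0$, applying (\ref{back}) with $5t$ shows that
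\begin{align*}
\ind{Y(r)>8t}&\le\ind{\theta_n^{(r)}>5t}+\ind{\theta_m^{(r)}>5t}\\
&\quad+\ind{X(r-5t)>3t}.
\end{align*}
Sum over $r$. The integers $\lceil r-5t\rceil$ are distinct, so the last term contributes at most $\sum_{j\in\mathbb Z}\ind{X(j)>3t}$. Now integrate against $2t\,dt$, using $\int_0^\infty\ind{a>t}\,2t\,dt=a^2$ for $a\ge0$:
\[
\sum_r\frac{Y(r)^2}{64}\le\sum_r\frac{(\theta_n^{(r)})^2+(\theta_m^{(r)})^2}{25}+\sum_{j\in\mathbb Z}\frac{X(j)^2}{9}.
\]
Averaging over $n,m$ and using (\ref{weights}), we obtain
\begin{equation}
\frac1{N^2R}\sum_{r,n,m}\E\|\bs y_{nm}^{(r)}\|^2\le\frac{128}{25}\mathcal T+\frac{64}9\mathcal X.\label{ybound}
\end{equation}

The last term of (\ref{split}) has rms norm at most $\eta G\theta_n^{(r)}$. Apply $3\|\bs y-\bs y'\|^2\le\frac{30}7\|\bs y\|^2+10\|\bs y'\|^2$ to (\ref{split}), and Jensen's inequality to the average over $m$. This yields
\begin{align*}
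\frac3R\sum_rD^{(r)}&\le\frac{30}7\Bigl(\frac{128}{25}\mathcal T+\frac{64}9\mathcal X\Bigr)+10\mathcal T\\
&\le32(\mathcal X+\mathcal T),
\end{align*}
which is (\ref{lemma}).\hfill$\square$

For the variant in Remark~2, use the thresholds $4t,t,3t$ instead of $8t,5t,3t$. The right side of (\ref{ybound}) becomes $32\mathcal T+\frac{16}9\mathcal X$. The weights $\frac92,9$ instead of $\frac{30}7,10$ then give $8\mathcal X+153\mathcal T$.

\section{Proof of Theorem 1}\label{app:theorem}
Fix $r$, and abbreviate
\begin{gather*}
\bs a=\nabla F(\bs v^{(r)}),\qquad\bs p_n=\nabla F(\bs w_n^{(r)}),\\
\bs q=\frac1N\sum_m\nabla F_m(\bs w_m^{(r)}).
\end{gather*}
The average gradient in (\ref{step}) has conditional mean $\bs q$ and second moment at most $\E\|\bs q\|^2+\sigma^2/N$. Smoothness and $\eta L\le1/2$ therefore give
\begin{equation}
\begin{aligned}
&\E\bigl[\langle\bs a,\bs q\rangle-\tfrac14\|\bs q\|^2\bigr]\\
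&\qquad\le\frac{\E F(\bs v^{(r)})-\E F(\bs v^{(r+1)})}\eta+\frac{\eta L\sigma^2}{2N}.
\end{aligned}\label{descent}
\end{equation}
Next,
\begin{equation}
\begin{aligned}
\|\bs p_n\|^2&\le3\bigl(\langle\bs a,\bs q\rangle-\tfrac14\|\bs q\|^2\bigr)+\tfrac65\|\bs p_n-\bs a\|^2\\
&\quad+\tfrac35\|\bs a-\bs q\|^2+\tfrac35\|\bs p_n-\bs q\|^2,
\end{aligned}\label{square}
\end{equation}
because the right side minus the left side equals $\frac1{20}\|6\bs a+3\bs q-4\bs p_n\|^2$.

Take expectations and average over $n$. By Assumption~1 and Jensen's inequality, the averages of $\|\bs p_n-\bs a\|^2$ and $\|\bs a-\bs q\|^2$ are each at most $L^2D^{(r)}$. The average of $\|\bs p_n-\bs q\|^2$ is at most
\[
\frac{L^2}{N^2}\sum_{n,m}\E\|\bs w_n^{(r)}-\bs w_m^{(r)}\|^2\le2L^2D^{(r)},
\]
since the mean squared pairwise distance is twice the variance, and the variance is at most the mean squared distance to $\bs v^{(r)}$. Thus (\ref{descent}) and (\ref{square}) imply
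\begin{align*}
\frac1N\sum_n\E\|\bs p_n\|^2&\le\frac3\eta\bigl(\E F(\bs v^{(r)})-\E F(\bs v^{(r+1)})\bigr)\\
&\quad+\frac{3\eta L\sigma^2}{2N}+3L^2D^{(r)}.
\end{align*}
Average over $r$. The differences telescope to at most $\Delta$, and Lemma~1 bounds the last term. This gives (\ref{main}).\hfill$\square$

\section{Proof of Corollary 1}\label{app:cor}
Condition on the pattern and fix $n$. Let $0=c_0<c_1<\cdots$ be its contacts before round $R$, and put $H_i=c_i-c_{i-1}$ and $\xi_i=\rms{\bs x_n^{(c_i)}}/(\eta G)$. Since $\sqrt{1-\gamma_n}\le1-\gamma_n/2$, we have $\xi_0=0$ and
\[
\xi_i\le(1-\gamma_n/2)\,\xi_{i-1}+H_i.
\]
The triangle inequality in $\ell^3$ gives $\|\xi\|_3\le2\|H\|_3/\gamma_n$. By H\"older's inequality,
\[
\sum_iH_i\xi_i^2\le\frac4{\gamma_n^2}\sum_iH_i^3\le\frac{12}{\gamma_n^2}\sum_r\bigl(\theta_n^{(r)}\bigr)^2.
\]
The last step holds because the staleness runs through $1,\dots,H_i$ during the $i$-th gap. The left side, multiplied by $\eta^2G^2/(NR)$, is the contribution of device $n$ to $\mathcal X$. Substitute into (\ref{main}), average over the pattern, and set $\eta=1/(2L\sqrt R)$.\hfill$\square$

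\end{document}
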